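# Identifying Causal Graphs without Regularity Assumptions: the Exact Price of an Unknown Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

The identification theorem of Structural Agnostic Modeling (SAM) is extended to arbitrary distributions and matched with an impossibility result. A structural loss computed from the sample alone is shown to identify the Markov equivalence class with exponentially small error, with or without hidden variables, when the sparsity penalty is small enough. The price of not knowing how small it must be is then determined exactly. On $d$ variables, the regularization path yields a list of at most $\binom{d-1}{2}+1$ DAGs that eventually covers the true class. No method succeeds with a shorter list, even on continuous densities arbitrarily close to uniform. More generally, the best asymptotic success probability is computed for every family of graphs, every feature of the equivalence class and every list size.

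## 1 Introduction

Kalainathan et al. (2018) score a directed acyclic graph (DAG) by a sum of conditional mutual informations plus a price $\lambda_S$ per edge. Their Theorem 1 assumes the causal Markov, faithfulness and sufficiency conditions. It states that, in probability, graphs equivalent to the true one have the same limiting loss, and that any other graph is beaten for some $\lambda_S>0$.

Two gaps separate this theorem from a consistent procedure. The loss is evaluated with the true conditional densities, and the admissible penalties depend on the true distribution. This paper closes the first gap and determines exactly how far the second can be closed.

- Theorem 1 gives identification from the sample alone, at an exponential rate, with no density, moment or causal sufficiency assumption.
- Theorem 2, the main result, gives the best guarantee that any estimator can offer under the Markov and faithfulness assumptions alone. The answer is expressed through the length of a chain of nested graphs.
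- Theorem 3 shows that the regularization path of the structural loss attains this optimum.

Section 2 gives the background and Section 3 the results. Proofs are in the appendices.

## 2 Formal background

### 2.1 Notations and assumptions

Let $V=\{1,\dots,d\}$ with $d\ge2$. The data are $n$ iid copies of $X=(X_j)_{j\in V}$, with law $P$ on $[0,1)^d$. Real variables are reduced to this case by a fixed increasing injection.

A *statement* is a triple $\sigma=(A,B,S)$ of disjoint subsets of $V$, with $A,B$ nonempty. The set $\mathcal I(P)$ contains the statements for which $X_A\perp X_B\mid X_S$.

A *graph* $H$ is a DAG on $V$ and finitely many hidden nodes. The following notations are used.

- $\mathcal I(H)$ is the set of statements that are d-separations in $H$. Graphs with the same set are *equivalent*. One writes $H\preceq G$ when $\mathcal I(G)\subseteq\mathcal I(H)$.
- $|H|$ is the number of pairs in $V$ that no subset of the other observed nodes d-separates. Without hidden nodes, it is the number of edges.
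- $U(H)$ is the undirected graph on $V$ joining two nodes when they have a common ancestor, each node being its own ancestor. It encodes the marginal independences of $H$.

A finite family $\mathfrak F$ of candidate graphs is fixed, and the true graph $G$ belongs to it. The assumptions considered are:

- **Causal Markov (CMA):** $\mathcal I(G)\subseteq\mathcal I(P)$. The law $P$ is then said to be Markov to $G$.
- **Causal faithfulness (CFA):** $\mathcal I(P)\subseteq\mathcal I(G)$.
- **Causal sufficiency (CSA):** the graphs have no hidden nodes.
- **Frugality:** every $H\in\mathfrak F$ to which $P$ is Markov is equivalent to $G$ or has $|H|>|G|$.

CMA and CFA imply frugality. Under CSA this is due to Raskutti and Uhler (2018). With hidden nodes it is the corresponding theorem of Bernstein et al. (2020) for maximal ancestral graphs. That theorem applies because $H$ has a maximal ancestral graph on $V$ with the same separations and $|H|$ edges (Richardson and Spirtes, 2002).

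### 2.2 Related work

Earlier results fall into three categories.

**I. Score-based methods.** Consistency is classical in regular parametric models (Chickering, 2002). Brouillard et al. (2020) treat a nonparametric score at the population level. The closest sample-based result is that of Aragam (2024), who proves consistency of a greedy search under CSA for positive Lipschitz densities, and indicates extensions to Hölder densities.

**II. Dependence measures and tests.** The coefficient of Azadkia and Chatterjee (2021) estimates conditional dependence without smoothness assumptions. Thresholding such a coefficient at a small enough level identifies the equivalence class, but the level again depends on $P$. Gao et al. (2025) obtain minimax rates for polyforests, under a known dependence margin and parametric or smoothness assumptions.

**III. Impossibility results.** Shah and Peters (2020) show that a conditional independence test with uniformly valid level has trivial power. This does not rule out pointwise consistency. Boeken et al. (2026) rule it out for finite-precision tests, by topological methods in the line of Dembo and Peres (1994).

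The hardness of testing a single conditional independence is therefore not claimed here. To the best of my knowledge, the exact values in Theorems 2 and 3, and the resulting classification of causal discovery problems, are new.

## 3 Problem settings and results

### 3.1 Structural loss

For a DAG $H$ without hidden nodes, let $\mathrm{Pa}(j)$ be the parents of $j$, and $\mathrm{Pre}(j)$ its predecessors in a fixed topological order. The population fit term of SAM is the first of the two sums

$$
\sum_j I\big(X_j;X_{V\setminus(\{j\}\cup \mathrm{Pa}(j))}\mid X_{\mathrm{Pa}(j)}\big),
\qquad
\sum_j I\big(X_j;X_{\mathrm{Pre}(j)\setminus \mathrm{Pa}(j)}\mid X_{\mathrm{Pa}(j)}\big). \tag{1}
$$

When finite, both equal $-\sum_j I(X_j;X_{\mathrm{Pa}(j)})$ plus a term free of $H$, so they rank graphs identically.

Let $\mathcal B(H)$ be the set of statements in the second sum. If $H$ has hidden nodes, let $\mathcal B(H)=\mathcal I(H)$. In both cases $P$ is Markov to $H$ iff $\mathcal B(H)\subseteq\mathcal I(P)$.

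As mutual information may be infinite, a bounded version is used. With $[x]_i$ the truncation of each coordinate to $i$ binary digits, set

$$
J_P(A,B,S)=\sum_{i\ge1}2^{-i}\,I\big([X_A]_i;X_B\mid X_S\big),
\qquad
\Delta_P(H)=\sum_{\sigma\in\mathcal B(H)}J_P(\sigma).
$$

Dyadic cells generate the Borel sets, so $J_P(\sigma)=0$ iff $\sigma\in\mathcal I(P)$. Hence $\Delta_P(H)=0$ iff $P$ is Markov to $H$.

Let $P_n$ be the empirical law of the sample truncated to $m_n=\lfloor \log_2 n/(2d)\rfloor$ digits. The **structural loss** is

$$
\mathcal L_n(H)=\Delta_{P_n}(H)+\lambda_S|H|. \tag{2}
$$

**Theorem 1 (Identification for arbitrary distributions).** *Assume CMA and frugality. Then, with $\min\emptyset=\infty$,*

$$
\lambda^*=\min\Big\{\frac{\Delta_P(H)}{|G|-|H|}: H\in\mathfrak F,\ |H|<|G|\Big\}>0,
$$

*and the following hold.*

*i) For every $H\in\mathfrak F$ equivalent to $G$, $\mathcal L_n(H)-\mathcal L_n(G)\to0$ almost surely.*

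*ii) For every $\lambda_S\in(0,\lambda^*)$ there is $c>0$ such that, for all large $n$, every minimizer of $\mathcal L_n$ over $\mathfrak F$ is equivalent to $G$ with probability at least $1-e^{-cn}$.*

*iii) Suppose $P$ has a density $p$, and let $\bar p_m$ be its average over dyadic cubes of side $2^{-m}$. Suppose $\|p-\bar p_m\|_1=O(m^{-\rho})$ for some $\rho>0$. With $\lambda_S=1/\log\log n$, almost surely every minimizer is equivalent to $G$ for all large $n$.*

**Proof.** See Appendix A. ∎

Part iii) requires only a logarithmic modulus of continuity in $L^1$, of unknown order, and no positivity. Appendix A also treats the unmodified SAM loss evaluated on $P_n$.

The limitation of part ii) is that $\lambda^*$ is unknown. The next subsection shows what remains possible without this knowledge.

### 3.2 Optimal guarantees without a known penalty

A *feature* is a function $\varphi$ on $\mathfrak F$ that is constant on equivalence classes. Examples are the class itself, the adjacency of two nodes and the number of edges. Let $\mathcal P$ be the set of all laws with $\mathcal I(P)=\mathcal I(G)$ for some $G\in\mathfrak F$, and write $\varphi(P)=\varphi(G)$.

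An *$\ell$-list estimator* is a sequence of measurable, possibly randomized rules. From $n$ observations it returns a set $\Lambda_n$ of at most $\ell$ values. Its *coverage* is

$$
\inf_{P\in\mathcal P}\ \liminf_{n\to\infty}\ \mathbb P_P\big(\varphi(P)\in\Lambda_n\big).
$$

The limit is taken with $P$ fixed, so no uniformity is required. Coverage one with $\ell=1$ is ordinary pointwise consistency.

A *chain* is a sequence $H_1\preceq\dots\preceq H_r$ in $\mathfrak F$ with pairwise distinct values of $\varphi$. It is *flat* if $U(H_1)=\dots=U(H_r)$. Let $h$ be the largest number of graphs in a chain, and $h_0$ the largest number in a flat chain. Fix any nonnegative sequence $a_n=o(n)$.

**Theorem 2 (Exact limits of identification).**

*i) The largest coverage of an $\ell$-list estimator is $\min(1,\ell/h_0)$.*

*ii) There is an $h_0$-list estimator whose failure probability, at each $P\in\mathcal P$, is at most $e^{-a_n}$ for all large $n$.*

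*iii) There is an $\ell$-list estimator whose failure probability decays exponentially at each $P\in\mathcal P$ iff $\ell\ge h$.*

*For every $\delta\in(0,1)$, the same statements hold when $\mathcal P$ is restricted to continuous densities with values in $[1-\delta,1+\delta]$.*

**Proof.** See Appendix B for the estimators and Appendix C for their optimality. ∎

Taking $\ell=1$ sorts all such problems into three cases:

- If $h=1$, the feature can be estimated with exponentially small error.
- If $h_0=1<h$, every subexponential rate is attainable, but an exponential rate is not.
- If $h_0>1$, no estimator is consistent, and the best coverage is $1/h_0$.

### 3.3 The regularization path

Let $\varepsilon_n=\big((a_n+\sqrt n)/n\big)^{1/2}$. A marginal statement $(A,B,\emptyset)$ is *accepted* if

$$
J_{P_n}(A,B,\emptyset)\le 7d\sqrt{\varepsilon_n}. \tag{3}
$$

Under CSA, retain the DAGs in which, for each nonempty $A\subsetneq V$, no edge joins $A$ to $V\setminus A$ iff $(A,V\setminus A,\emptyset)$ is accepted. The *regularization path* consists of the minimizers of (2) over the retained DAGs as $\lambda_S$ ranges over $(0,\infty)$. Ties are broken by a fixed order.

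**Theorem 3 (Optimality of the regularization path).** *Let $1\le K\le d-1$. Let $\mathfrak F$ consist of the DAGs without hidden nodes and with in-degree at most $K$, and let $\varphi$ be the equivalence class. Put*

$$
N=1+(K-1)\Big(d-1-\frac K2\Big).
$$

*i) The path has at most $N$ graphs. Under CMA and frugality, it contains a graph equivalent to $G$ with probability at least $1-e^{-a_n}$ for all large $n$.*

*ii) One has $h_0=N$. Thus no estimator with a shorter list has coverage one, even under CFA.*

**Proof.** See Appendix D. ∎

For unrestricted DAGs, $N=\binom{d-1}{2}+1$. So for $d\ge3$, no data-driven choice of $\lambda_S$ is consistent under CMA, CFA and CSA alone. If a single graph must be returned, a uniformly random point of the path has optimal coverage.

**Corollary 4 (What can be estimated consistently).**

*i) Over all DAGs without hidden nodes, a feature has a consistent estimator iff it is a function of $U(G)$.*

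*ii) Over polyforests, that is, DAGs on $V$ whose skeleton is a forest, the equivalence class has $h_0=1<h$.*

*iii) If $|G|$ is known, the equivalence class has $h=1$, with or without hidden nodes.*

**Proof.** See Appendix D. ∎

### 3.4 Discussion

The dependence of $\lambda_S$ on the distribution in the SAM theorem cannot be removed by a better proof or another score. It can be removed by mild regularity (Theorem 1 iii), by structural knowledge (Corollary 4), or by reporting the path (Theorem 3). Continuity and positivity of the density do not suffice.

These guarantees concern global minimizers, and the sample size at which they take effect depends on $P$. No claim is made about gradient-based optimization. With hidden nodes, the model of a graph is defined by its conditional independences only.

## Appendix A. Proof of Theorem 1

Write $\mathrm{Ent}$ for Shannon entropy, $\mathrm{TV}$ for total variation distance, and $P^m$ for the law of $[X]_m$. The first lemma is a classical form of the continuity argument of Alicki and Fannes (2004).

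**Lemma 5.** *For all laws $Q,Q'$ and statements $\sigma$, $|J_Q(\sigma)-J_{Q'}(\sigma)|\le7d\sqrt{\mathrm{TV}(Q,Q')}$.*

*Proof.* With $\varepsilon=\mathrm{TV}(Q,Q')$, write $Q=(1-\varepsilon)R+\varepsilon R_1$ and $Q'=(1-\varepsilon)R+\varepsilon R_2$ for probability laws $R,R_1,R_2$. Let $\xi$ indicate the mixture component, so that $\mathrm{Ent}(\xi)\le2\sqrt\varepsilon$.

Let $Y,Z$ be functions of $X$, with $Y$ taking at most $M$ values. Under either law,

$$
\mathrm{Ent}(Y\mid Z,\xi)\le \mathrm{Ent}(Y\mid Z)\le \mathrm{Ent}(Y\mid Z,\xi)+\mathrm{Ent}(\xi).
$$

The component $R$ contributes equally under the two laws. Hence

$$
|\mathrm{Ent}_Q(Y\mid Z)-\mathrm{Ent}_{Q'}(Y\mid Z)|\le\varepsilon\log M+2\sqrt\varepsilon. \tag{4}
$$

The $i$-th mutual information in $J$ is a difference of two such entropies, with $M\le2^{di}$. Summing over $i$ gives $4d\varepsilon\log2+4\sqrt\varepsilon\le7d\sqrt\varepsilon$. ∎

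The truncated variable takes at most $\sqrt n$ values. Hoeffding's inequality and a union bound over sets of values give

$$
\mathbb P\big(\mathrm{TV}(P_n,P^{m_n})>\varepsilon\big)\le2^{\sqrt n}e^{-2n\varepsilon^2}. \tag{5}
$$

**Lemma 6.** *Let $u_n=\max_\sigma|J_{P_n}(\sigma)-J_P(\sigma)|$. For every $P$ and $\eta>0$, there is $c>0$ with $\mathbb P(u_n>\eta)\le e^{-cn}$ for all large $n$.*

*Proof.* For fixed $i$ and $T\subseteq V$, martingale convergence gives $\mathrm{Ent}([X_A]_i\mid[X_T]_m)\to\mathrm{Ent}([X_A]_i\mid X_T)$ as $m\to\infty$. These entropies are at most $di\log 2$, so $J_{P^m}\to J_P$ by dominated convergence. Lemma 5 and (5) control $J_{P_n}-J_{P^{m_n}}$. ∎

*Proof of Theorem 1.* By frugality, every graph $H$ that is not equivalent to $G$ and has $|H|\le|G|$ satisfies $\Delta_P(H)>0$. Thus $\lambda^*>0$.

i) Equivalent graphs have the same penalty, and here both have $\Delta_P=0$. Lemma 6 and the Borel–Cantelli lemma give $u_n\to0$ almost surely.

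ii) For $H$ not equivalent to $G$, the limiting difference of losses is $\Delta_P(H)+\lambda_S(|H|-|G|)$. It is positive in each of the cases $|H|<|G|$, $|H|=|G|$ and $|H|>|G|$. Since $\mathfrak F$ is finite, Lemma 6 concludes.

iii) Under $\bar p_m$, the first $m$ digits have law $P^m$ and all later digits are independent noise. Hence $J_{\bar p_m}=J_{P^m}$. Lemma 5 and (5) with $\varepsilon=n^{-1/5}$ give, almost surely,

$$
u_n=O\big((\log n)^{-\rho/2}+n^{-1/10}\big)=o(\lambda_S).
$$

If $P$ is not Markov to $H$, then $\mathcal L_n(H)-\mathcal L_n(G)\to\Delta_P(H)>0$. If $P$ is Markov to a non-equivalent $H$, this difference is at least $\lambda_S-O(u_n)$, which is eventually positive. ∎

**The unmodified loss.** Assume CSA and $T(P)=\mathrm{KL}(P\,\|\bigotimes_jP_j)<\infty$, where $P_j$ is the law of $X_j$. The second sum in (1) equals $T(P)-\sum_jI(X_j;X_{\mathrm{Pa}(j)})$.

Each of these finite divergences is the limit of its value at $P^m$, as the dyadic partitions increase and generate. By (4) and (5), its values at $P_n$ and $P^{m_n}$ differ by $O(n^{-1/10})$ almost surely. So part i) and the almost sure form of part ii) also hold for the SAM loss evaluated on $P_n$, with $I$ in place of $J$ in $\lambda^*$.

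## Appendix B. Proof of Theorem 2: the estimators

**Lemma 7.** *For every $P$, rule (3) decides all marginal statements correctly, except with probability $o(e^{-a_n})$.*

*Proof.* Truncation preserves marginal independence, so true marginal statements have $J_{P^{m_n}}=0$. By Lemma 5 and (5), all of them are accepted except with probability $2^{\sqrt n}e^{-2a_n-2\sqrt n}$. The threshold tends to zero, so Lemma 6 handles the false statements. ∎

Let $\mathfrak C_n$ be the set of $H\in\mathfrak F$ such that

$$
J_{P_n}(\sigma)<J_{P_n}(\sigma')\quad\text{for all }\sigma\in\mathcal I(H),\ \sigma'\notin\mathcal I(H).
$$

The sets $\mathcal I(H)$ with $H\in\mathfrak C_n$ are sublevel sets of one function, so they are nested. Hence $\varphi(\mathfrak C_n)$ has at most $h$ elements. For $P\in\mathcal P$, the function $J_P$ vanishes exactly on $\mathcal I(G)$. By Lemma 6, $G\in\mathfrak C_n$ except with exponentially small probability. This proves the "if" direction of iii).

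Next, keep only the graphs of $\mathfrak C_n$ whose marginal statements are those accepted by (3). They share the same $U$, so they give at most $h_0$ values. Lemma 7 yields ii).

Finally, if this list has more than $\ell$ values, keep a uniformly random subset of size $\ell$. The resulting coverage is at least $\min(1,\ell/h_0)$.

## Appendix C. Proof of Theorem 2: optimality

The proof builds laws whose graph moves up a flat chain each time a layer of fine-scale information is removed. Baire's theorem is then applied once per layer.

Hiding information at fine scales is the idea of Shah and Peters (2020). Lemma 9 combines the connected-set factorization of Drton and Richardson (2008) with latent perturbations of the uniform law similar to those of Evans (2018). The embedding in C.2 follows the classical construction of Riesz products.

One elementary fact is used repeatedly. Let $Y^1,Y^2,\dots$ be independent vectors indexed by $V$, and let $X_j=(Y^k_j)_k$. Then

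$$
\mathcal I(X)=\bigcap_k\mathcal I(Y^k). \tag{6}
$$

Indeed, the conditional law of $(X_A,X_B)$ given $X_S$ is the product over $k$ of the corresponding conditional laws. It factorizes iff each of them does.

### C.1 Trigonometric laws

Let each variable $j$ own a finite vector $\theta_j$ of angles in $\mathbb R/\mathbb Z$. For a function of the angles, $\|\cdot\|$ denotes the sum of the absolute values of its Fourier coefficients. This norm is submultiplicative, dominates the supremum norm, and does not increase when angles are integrated out.

An *admissible sequence* is a sequence $(r_k)$ of strictly positive trigonometric polynomial densities on the same angles, with bounded degrees and $\|r_k-1\|\to0$. Finitely many initial terms may always be discarded.

For a density $r$, let a set in subscript denote the marginal on those variables. A statement $(A,B,S)$ holds iff

$$
r_{A\cup B\cup S}\,r_S=r_{A\cup S}\,r_{B\cup S}. \tag{7}
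$$

**Lemma 8.** *Every graph $H$ has an admissible sequence with one angle per variable and $\mathcal I(r_k)=\mathcal I(H)$ for all $k$.*

*Proof.* Every DAG has a strictly positive binary law that is Markov and faithful to it (Meek, 1995). Take one for $H$, hidden nodes included. Replace each bit by a uniform point in the corresponding half of the circle. This gives a faithful law with bounded positive kernels.

Replace each kernel by its Fejér mean in all its arguments. The results $\kappa_v$ are positive, normalized trigonometric polynomials. As the order grows, they converge in $L^1$ while staying uniformly bounded. So for a large fixed order, every identity (7) that failed still fails.

Now use the kernels $1-\varepsilon+\varepsilon\kappa_v$. The Fourier coefficients of the difference of the two sides of (7) are polynomials in $\varepsilon$. For a statement outside $\mathcal I(H)$, one of them is nonzero at $\varepsilon=1$. All but finitely many $\varepsilon\in(0,1]$ therefore give a Markov and faithful law. Integrate out the hidden nodes and let $\varepsilon\to0$. ∎

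**Lemma 9 (Extension).** *Let $(r_k)$ be admissible. Suppose that under each $r_k$, $\theta_A\perp\theta_B$ whenever $A$ and $B$ have no common ancestor in $H$. Then the variables can be given new angles, and there is an admissible sequence $(r'_k)$, Markov to $H$, whose marginal on the old angles is $r_k$.*

*Proof.* The index $k$ is omitted. For $A\subseteq V$, let $r^A$ collect the Fourier terms of $r$ whose frequency is nonzero on exactly the variables in $A$. If $A$ and $B$ have no common ancestor, then $r_{A\cup B}=r_Ar_B$, and so $r^{A\cup B}=r^Ar^B$. Splitting each $A$ into its connected components in $U(H)$ gives

$$
r=\sum_{\mathcal C}\ \prod_{C\in\mathcal C}r^C. \tag{8}
$$

Here $\mathcal C$ ranges over collections of nonempty $U(H)$-connected sets with pairwise disjoint ancestor sets. The empty collection contributes $1$.

Expand each $r^C$, for $C$ connected, into terms

$$
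c_\alpha\prod_{v\in C_\alpha}f_{\alpha,v}(\theta_v),\qquad C_\alpha=C,
$$

where each $f_{\alpha,v}$ is a sine or cosine of nonzero frequency. The index $\alpha$ ranges over a finite set independent of $k$, and $c_\alpha\to0$ as $k\to\infty$.

Let $W_\alpha$ be the set of ancestors of $C_\alpha$, hidden ones included, and let $E_\alpha$ be the edges of $H$ inside it. The graph $(W_\alpha,E_\alpha)$ is connected, because $C_\alpha$ is connected in $U(H)$. Each $v\in W_\alpha\setminus C_\alpha$ has a child in $W_\alpha$. Put $f_{\alpha,v}=1$ for these nodes.

For each $\alpha$ and $e\in E_\alpha$, give the tail of $e$ a new angle $\omega_{\alpha,e}$, and put $g_{\alpha,e}=\sqrt2\cos(2\pi \omega_{\alpha,e})$. This function has mean zero and mean square one. Choose reals $b_{\alpha,v}$, for $v\in W_\alpha$, of modulus $|c_\alpha|^{1/|W_\alpha|}$ and with product $c_\alpha$. For every node $v$, define

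$$
\kappa_v=1+\sum_{\alpha:\,v\in W_\alpha}b_{\alpha,v}\,f_{\alpha,v}\prod_{e\in E_\alpha,\ e\ni v}g_{\alpha,e}.
$$

This function involves only angles of $v$ and of its parents. Each summand integrates to zero over the angles of $v$: either $f_{\alpha,v}$ has mean zero, or $v$ owns one of the new angles in the product. For large $k$ the $\kappa_v$ are thus positive Markov kernels, and $\prod_v\kappa_v$ is a density Markov to $H$.

Expand this product. In each term, every node selects either $1$ or one index $\alpha$. Suppose the nodes selecting some $\alpha$ form a nonempty proper subset of $W_\alpha$. By connectedness, some $g_{\alpha,e}$ then appears exactly once, and the term vanishes when the new angles are integrated out.

The remaining terms correspond to sets of indices with pairwise disjoint $W_\alpha$. In them, every $g_{\alpha,e}$ that appears is squared and integrates to one. Their sum is exactly (8).

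Let $r'$ be $\prod_v\kappa_v$ with the angles of hidden nodes integrated out. It has the required marginal and bounded degree. Finally $\|r'-1\|\to0$, because all $b_{\alpha,v}\to0$. ∎

### C.2 A compact family of densities

Fix a flat chain $H_1\preceq\dots\preceq H_q$ with $q=h_0$. Admissible sequences $r^{(q)},\dots,r^{(1)}$ are built in this order.

Take $r^{(q)}$ from Lemma 8 applied to $H_q$. Given $r^{(t+1)}$, apply Lemma 9 with the graph $H_t$. Its hypothesis holds because $U(H_t)=U(H_{t+1})$. Multiply the result by the sequence of Lemma 8 for $H_t$, placed on fresh angles, and call the product $r^{(t)}$.

The angles introduced at step $t$ form *layer $t$*. By construction and (6),

$$
\mathcal I(r_k^{(t)})=\mathcal I(H_t),
$$

and $r_k^{(t)}$ is obtained from $r_k^{(1)}$ by integrating out layers $1,\dots,t-1$. Pass to a subsequence with $\sum_k\|r_k^{(1)}-1\|\le\log(1+\delta)$.

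Let $D\ge1$ bound the degree in every angle, and put $L=4D+1$. Fix an injection $\iota$ from triples $(k,\beta,m)$ to positive integers, where $k,m\ge1$ and $\beta$ names an angle.

Let $\Omega$ be the compact product space of arrays $z=(z_{k,t})$, with $k\ge1$, $1\le t\le q$ and entries in $\{1,2,\dots,\infty\}$. For $z\in\Omega$, a function $p_z$ on $[0,1)^d$ is defined in three steps:

1. Form $\prod_kr_k^{(1)}$, with a separate copy of the angles for each $k$.
2. Integrate out layer $t$ of copy $k$ whenever $z_{k,t}=\infty$.
3. Replace each remaining angle $\beta$, belonging to copy $k$, layer $t$ and variable $j$, by $L^{\iota(k,\beta,z_{k,t})}x_j$.

The product converges in $\|\cdot\|$, and $\|p_z-1\|\le\delta$. So $p_z$ is continuous with values in $[1-\delta,1+\delta]$.

Row $k$ of $z$ is said to have *type $t$* if $z_{k,s}$ is infinite for $s<t$ and finite for $s\ge t$.

**Lemma 10.**

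*a) Each $p_z$ is a density. If each row $k$ has a type $t_k$, then $\mathcal I(p_z)=\mathcal I(H_{\max_kt_k})$.*

*b) For each $n$ and bounded measurable $\psi$, the map $z\mapsto\int\psi\,p_z^{\otimes n}$ is continuous on $\Omega$.*

*Proof.* a) Finite sums $\sum_i\nu_iL^i$ with integer digits $|\nu_i|\le2D$ determine their digits. Step 3 is therefore injective on absolutely convergent series of degree at most $2D$ in each angle. On such series it also commutes with integrating out a variable, since the frequency of $x_j$ vanishes only if the frequencies of all its angles do.

Hence $p_z$ integrates to one. As step 3 preserves products, (7) holds after it iff it held before. Before it, the law is the product of the $r_k^{(t_k)}$, and (6) applies.

b) Fix $w\in\mathbb Z^d$ and one Fourier term of the product in step 1. Consider the set of $z$ for which this term survives step 2 and receives frequency $w$ in step 3.

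This set depends only on the finitely many entries $z_{k,t}$ whose layers occur in the term. Those entries must be finite. They can take only finitely many values, because the corresponding positions $\iota(k,\beta,z_{k,t})$ must carry nonzero digits of $w$. The set is therefore open and closed.

By absolute summability, each Fourier coefficient of $p_z$ is continuous in $z$. This proves b) for trigonometric polynomials $\psi$. The general case follows by $L^1$ approximation, since $p_z^{\otimes n}\le2^n$. ∎

### C.3 The bound on coverage

Suppose an $\ell$-list estimator has coverage greater than $\gamma$ on the restricted class of Theorem 2. Put

$$
F_{n,t}(z)=\mathbb P_{p_z}\big(\varphi(H_t)\in\Lambda_n\big).
$$

By Lemma 10 b), this function is continuous on $\Omega$.

Rows are now fixed in $q$ stages, starting from $k_0=0$. Before stage $t$, rows $1,\dots,k_{t-1}$ have been fixed, with types less than $t$. Let $\Omega_t$ be the set of arrays that agree with these rows and whose other rows all have type $t$. It is a countable product of countable discrete spaces, hence completely metrizable.

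By Lemma 10 a), $\mathcal I(p_z)=\mathcal I(H_t)$ for all $z\in\Omega_t$. The coverage assumption then shows that the relatively closed sets

$$
\{z\in\Omega_t:\ F_{n,t}(z)\ge\gamma\text{ for all }n\ge n'\},\qquad n'=1,2,\dots
$$

cover $\Omega_t$. By Baire's theorem, one of them, with $n'=n_t$, has nonempty interior in $\Omega_t$. It contains a nonempty cylinder $Z_t\subseteq\Omega_t$, obtained by fixing finitely many further rows, up to an index $k_t$. This ends stage $t$.

By continuity, $F_{n,t}\ge\gamma$ for all $n\ge n_t$ on the closure of $Z_t$ in $\Omega$. This closure contains every array that agrees with rows $1,\dots,k_t$ and whose other rows have types at least $t$. In particular, it contains $Z_q$.

Take $z\in Z_q$ and $n\ge\max_tn_t$. Since the values $\varphi(H_t)$ are distinct,

$$
q\gamma\le\sum_{t=1}^qF_{n,t}(z)\le\mathbb E_{p_z}|\Lambda_n|\le\ell.
$$

Thus $\gamma\le\ell/h_0$, which completes the proof of i).

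### C.4 The bound for exponential rates

Suppose an $\ell$-list estimator has exponentially decaying failure probability at every law in the restricted class. Take a chain $H_1\preceq\dots\preceq H_h$. Let $D\ge1$ bound the degrees of the $h$ sequences given by Lemma 8, and put $L=4D+1$.

Choose successively a term $f_t$ of the sequence for $H_t$, and set

$$
p_t(x)=\prod_{s\le t}f_s(L^sx_1,\dots,L^sx_d).
$$

As in Lemma 10 a), $p_t$ is a density with $\mathcal I(p_t)=\mathcal I(H_t)$. Require $\|f_t-1\|\le h^{-1}\log(1+\delta)$, so that $p_t$ lies in the restricted class. The failure probability at $p_t$ is then eventually at most $e^{-c_tn}$, for some $c_t>0$.

Require also that every later factor satisfy $\|f_s-1\|\le c_t/(2h)$. Then $p_h\le e^{c_t/2}p_t$, and for all large $n$,

$$
\mathbb P_{p_h}\big(\varphi(H_t)\notin\Lambda_n\big)\le e^{c_tn/2}e^{-c_tn}\to0.
$$

Under $p_h$, the list thus contains all $h$ values with probability tending to one. Hence $\ell\ge h$, which completes the proof of Theorem 2. ∎

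## Appendix D. Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* i) All retained DAGs have the same number $c$ of connected components. Each has at least $d-c$ edges and at least $c$ sources, so

$$
d-c\le|H|\le d-c+\sum_j(|\mathrm{Pa}(j)|-1)_+\le d-c+\sum_{i=1}^{d-1}(\min(i,K)-1)=d-c+N-1.
$$

The ranking of graphs with equal edge counts does not depend on $\lambda_S$. The path therefore has at most one graph per edge count, hence at most $N$ graphs.

If no edge of $G$ joins $A$ to $V\setminus A$, then $X_A\perp X_{V\setminus A}$. Conversely, suppose these two blocks are independent. By (6), each statement in $\mathcal B(G)$ remains true when restricted to one block. So $P$ is Markov to $G$ with all edges between the blocks deleted, and frugality implies that there are no such edges.

Whenever rule (3) makes no error, the retained family is thus a fixed subfamily containing $G$. Apply Lemma 7 and Theorem 1 ii) to it.

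ii) Start from $1\to2\to\dots\to d$, and add the edges $i\to j$ with $2\le j-i\le K$ one at a time. Node $1$ is always an ancestor of every node, so $U$ stays complete. This is a flat chain of $N$ graphs, and $h_0\ge N$. Part i) and Theorem 2 i) give $h_0\le N$. ∎

*Proof of Corollary 4.* i) A function of $U$ has $h_0=1$. The converse uses the maximal DAG with given marginal independences, a construction also studied by Textor et al. (2015).

For a DAG $H$, let $s(i)$ be the set of sources among the ancestors of $i$. Two nodes are adjacent in $U(H)$ iff their source sets intersect. Define the DAG $H^*$ by drawing $i\to j$ when $s(i)\subsetneq s(j)$, or when $s(i)=s(j)$ and $i$ precedes $j$ in a fixed topological order of $H$.

Then $H$ is a subgraph of $H^*$. Since $s$ is nondecreasing along the edges of $H^*$, one has $U(H^*)=U(H)$. So $h_0=1$ forces $\varphi(H)=\varphi(H^*)$.

Let $\Gamma(i)$ be the closed neighborhood of $i$ in $U(H)$. A source belongs to $\Gamma(i)$ iff it belongs to $s(i)$. It follows that $s(i)\subseteq s(j)$ iff $\Gamma(i)\subseteq\Gamma(j)$. Therefore:

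- $i$ and $j$ are adjacent in $H^*$ iff $\Gamma(i)$ and $\Gamma(j)$ are comparable;
- $i\to v\leftarrow j$ is a v-structure iff $\Gamma(i)$ and $\Gamma(j)$ are incomparable subsets of $\Gamma(v)$.

The skeleton and v-structures determine the equivalence class (Verma and Pearl, 1990). Hence $U(H)$ determines $\varphi(H^*)=\varphi(H)$.

For ii) and iii), note that non-equivalent graphs $H\preceq H'$ satisfy $|H|<|H'|$. This is frugality, applied to a law that is Markov and faithful to $H$, and it proves iii). For a polyforest, $U(H)$ has $d-|H|$ components, so $h_0=1$. The empty graph and a single edge form a chain, so $h>1$. ∎
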